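\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\DAttr}{\mathsf{DAttr}}
\newcommand{\anc}{\mathsf{anc}}

\title{How Many DAG Attractors Does an Emerson-Lei Game Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic algorithms that solve Emerson-Lei games and access the arena only by computing attractors through its acyclic (DAG) part. For every non-trivial objective, we determine the number of attractor computations that they need, up to logarithmic factors. Let the objective have $k$ colors and a Zielonka tree with $L$ leaves, and let $m$ nodes lie outside the DAG. Then $\Omega(Lm^2/(\log 2L\cdot\log 2m))$ attractor computations are necessary to find the winners of these nodes, and $\mathcal O(Lm^2\log(2mkL))$ suffice. The upper bound does not count the work done between attractor computations. In the worst case over objectives, the number is $k!\,m^2$, up to a factor polynomial in $k$ and $\log m$.
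\end{abstract}

\section{Background}

Games that arise from logical problems often consist mostly of acyclic gadgets that can be evaluated without being built. Hausmann~\cite{H24} exploits this by computing fixpoints over the remaining \emph{real} nodes only, crossing the gadgets with a \emph{DAG attractor} function. Using~\cite{HS21}, he solves parity games with $m$ real nodes and $k$ priorities by $m^{\mathcal O(\log k)}$ evaluations of this function. He also shows that a later-appearance-record (LAR) construction preserves DAGs. For Emerson-Lei games with $k$ colors, this gives $(m\,k!)^{\mathcal O(\log k)}$ attractor computations in the product arena. We ask how far this number can be reduced, for each objective separately.

For parity objectives, this is the question of evaluating nested fixpoints of a black-box function. Parys~\cite{P13} gives a lower bound of $\Omega(m^2/\log m)$ evaluations. The quasipolynomial upper bounds of~\cite{HS21,ANP21} have recently been improved to $\mathcal O(m^2\log(mk+2))$~\cite{Q26}.

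For other objectives, the relevant parameter is the number $L\le k!$ of leaves of the Zielonka tree~\cite{Z98,DJW97}. It is the size of the smallest deterministic parity automaton for the objective~\cite{CCF21}, and the tree gives a direct fixpoint characterization of winning~\cite{HLP24}. Applying~\cite{Q26} to the product with this automaton yields about $m^2L^2$ evaluations, each of which ranges over $L$ copies of the arena. The algorithms of Hausmann, Jurdzi\'nski and Piterman for ordinary arenas~\cite{HJP26} are linear in $k!$, but quasipolynomial in the number of nodes. In the other direction, the Exponential Time Hypothesis excludes running time $2^{o(k\log k)}|V|^{\mathcal O(1)}$ for worst-case objectives~\cite{C22,CPPST24}.

We count attractor computations in the original arena and show that the right number is $Lm^2$, up to factors logarithmic in $mkL$.
\begin{itemize}
\item For every non-trivial objective, a deterministic algorithm that sees the arena only through DAG attractors needs $\Omega(Lm^2/(\log 2L\cdot\log 2m))$ of them (Theorem~\ref{thm:lower}). The factor $\log 2L$ disappears if all leaves have the same depth. For $m=1$, the number is exactly $L$ (Lemma~\ref{lem:one}).
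\item If other computation is free, then $\mathcal O(Lm^2\log(2mkL))$ DAG attractors suffice (Theorem~\ref{thm:upper}). The dependence on $L$ is thus almost linear, with no quasipolynomial factor.
\end{itemize}
For $L=1$ these bounds have the same order as those of~\cite{P13} and~\cite{Q26}. For the objective ``an even number of colors occurs infinitely often'', we have $L=k!$ and the lower bound is $\Omega(k!\,m^2/\log 2m)$. So the cost of the LAR and the cost of fixpoint alternation must multiply.

Several ingredients go back to earlier work. Our certificates are a form of the decompositions of winning regions in~\cite{Z98,DJW97}. Choosing a query for which either answer discards many candidate solutions is in the spirit of~\cite{FK96,CLY24}. Weighting a read-once formula by the sizes of its subformulas is familiar from quantum query complexity~\cite{BS04}. The lower bound builds on Parys' idea of an outer fixpoint that uncovers a secret piece by piece while an inner fixpoint searches for the next piece~\cite{P13}. The new steps are a way of counting certificates that uses geometric means, and a construction that runs many such searches in different parts of the Zielonka tree on the same $m$ nodes.

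\section{Games, DAG Attractors and Zielonka Trees}

We first fix the games and the model of computation. Logarithms are binary unless written $\ln$.

\emph{Games.}
An Emerson-Lei game is played by $\exists$ and $\forall$ on a finite arena with node set $V$, in which every node has a move. Each node carries a possibly empty subset of a set $C$ of $k$ colors. The objective $\varphi$ is a Boolean combination of atoms $\mathsf{Inf}(c)$, and we regard it as a property of subsets of $C$. Player $\exists$ wins a play if the set of colors seen infinitely often satisfies $\varphi$. Throughout, $\varphi$ is \emph{non-trivial}: some subset of $C$ satisfies it and some subset does not.

A \emph{DAG} is a set $W\subseteq V$ that contains no cycle. The nodes in $U=V\setminus W$ are \emph{real}, and $m=|U|$. A \emph{round} is a finite play $uw_1\ldots w_jv$ with $j\ge0$, $u,v\in U$ and $w_1,\ldots,w_j\in W$, where $u=v$ is allowed. Its \emph{color set} is the union of the color sets of $u,w_1,\ldots,w_j$. Every infinite play from a real node splits into rounds.

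\begin{definition}
A \emph{query} is a family $\overline X=(X_D)_{D\subseteq C}$ of subsets of $U$. Its answer $\DAttr(\overline X)$ is the set of $u\in U$ from which $\exists$ can force that the next round ends in $X_D$, where $D$ is the color set of that round. We write $Q(\varphi,m)$ for the least worst-case number of queries with which a deterministic algorithm that knows only $\varphi$ and $U$ determines the winners of all real nodes.
\end{definition}

From a node outside $\DAttr(\overline X)$, player $\forall$ can force that the round ends outside $X_D$. Exchanging the players therefore gives $Q(\neg\varphi,m)=Q(\varphi,m)$. Adding an isolated real node gives $Q(\varphi,m)\le Q(\varphi,m+1)$.

\emph{Zielonka trees.}
The Zielonka tree $Z$ of $\varphi$ has a root $\rho$ with label $\ell(\rho)=C$. The children of a vertex $t$ are labelled by the maximal subsets of $\ell(t)$ on which $\varphi$ has the other truth value. A vertex $t$ is \emph{$\exists$-good} if $\ell(t)$ satisfies $\varphi$, and \emph{$\forall$-good} otherwise. It is \emph{bad} for the player for whom it is not good. A subset of $\ell(t)$ that lies in no child's label has the same truth value as $\ell(t)$. Every branch has between $2$ and $k+1$ vertices. We write $L_t$ for the number of leaves in the subtree at $t$, and $L=L_\rho$.

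For a leaf $b$ and $D\subseteq C$, let $\anc_b(D)$ be the lowest vertex on the branch to $b$ whose label contains $D$. For a tuple $x=(x_t)$ of subsets of $U$ indexed by this branch, put
\[
f_b(x)=\DAttr\big((x_{\anc_b(D)})_{D\subseteq C}\big).
\]
We order such tuples by componentwise inclusion and write $x^c$ for the componentwise complement in $U$. Each $f_b$ is monotone.

The labels along a branch are nested, so $f_b$ is a parity DAG attractor in the sense of~\cite{H24}, with one priority for each vertex of the branch. Our algorithm uses only the functions $f_b$. Our lower bound allows all queries.

\section{Certificates for Games with DAG Sub-structures}

In this section we describe winning regions by certificates that can be checked with the functions $f_b$. To treat all vertices alike, we attach to each leaf $b$ a single child $\hat b$, called a \emph{terminal}, and put $L_{\hat b}=1$.

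\begin{definition}
A \emph{task} $(t,x,B,P)$ consists of a vertex or terminal $t$, a tuple $x$ of subsets of $U$ indexed by the proper ancestors of $t$, and disjoint sets $B,P\subseteq U$ with $P\ne\emptyset$. A \emph{certificate} of player $i$ for this task is a tree of tasks, built as follows. Here $x\cdot Y$ extends $x$ by $x_t=Y$.
\begin{itemize}
\item If $t$ is good for $i$, the subtasks are $(s,x\cdot(B\cup P),B,P)$ for all children $s$ of $t$.
\item If $t$ is bad for $i$, the certificate \emph{chooses} an ordered partition $P_1,\ldots,P_r$ of $P$ into non-empty pieces, and children $s_1,\ldots,s_r$ of $t$, with repetitions allowed. The subtasks are $(s_j,x\cdot B_j,B_j,P_j)$, where $B_j=B\cup P_1\cup\dots\cup P_{j-1}$.
\item If $t=\hat b$, the task makes the \emph{claims} $(u,b,x)$ for $u\in P$.
\end{itemize}
Let $g=(g_b)$ be a family of monotone functions of the same type as $f=(f_b)$. An $\exists$-claim $(u,b,x)$ is \emph{true} for $g$ if $u\in g_b(x)$. A $\forall$-claim $(u,b,y)$ is true for $g$ if $u\notin g_b(y^c)$. A certificate is \emph{valid} for $g$ if all its claims are true. The $\exists$-claim $(u,b,x)$ and the $\forall$-claim $(u,b,y)$ \emph{conflict} if $x\le y^c$.
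\end{definition}

For each $u$ and $t$, a certificate contains at most one task at $t$ whose last component contains $u$. In particular it makes at most one claim for each pair $(u,b)$. We abbreviate a task at the root by $(\rho,B,P)$.

\begin{lemma}\label{lem:sound}
If player $i$ wins from all nodes of $B$ and has a certificate for $(\rho,B,P)$ that is valid for $f$, then $i$ wins from all nodes of $P$.
\end{lemma}

\begin{proof}
Consider a task $(t,x,B,P)$ of the certificate and a round with color set $D$. The round is \emph{inner} if $D\subseteq\ell(t)$ and it ends in $P$. It is an \emph{exit} in two cases:
\begin{itemize}
\item $D\subseteq\ell(t)$ and the round ends in $B$;
\item $D\not\subseteq\ell(t)$ and the round ends in $x_{t'}$, where $t'$ is the lowest ancestor of $t$ with $D\subseteq\ell(t')$.
\end{itemize}
At terminals we regard $D\subseteq\ell(t)$ as false. We show by induction that from every node of $P$, player $i$ can ensure two things: the first round that is not inner is an exit, and every play with only inner rounds is won by $i$. At the root this gives the lemma. At terminals it is the truth of the claims.

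Let $t$ be good for $i$. The player follows the strategies of the subtasks in cyclic order, switching whenever the current subtask exits. Every inner round or exit of a subtask is an inner round or exit of the task. Consider a play with only inner rounds. If it switches finitely often, it is won by induction. Otherwise, for each child $s$, infinitely many rounds have a color set $D\not\subseteq\ell(s)$. The set of colors seen infinitely often then lies in $\ell(t)$ but in no child's label, so $i$ wins.

Let $t$ be bad for $i$. From $P_j$ the player follows the strategy of the $j$-th subtask. An exit of this subtask is an exit of the task, or an inner round that ends in an earlier piece. The latter happens only finitely often.
\end{proof}

\begin{lemma}\label{lem:exist}
Let $g$ be a monotone family, and let $U$ be the disjoint union of $B_\exists$, $B_\forall$ and $P$. Then $P$ splits into sets $P_\exists,P_\forall$ such that each player $i$ with $P_i\neq\emptyset$ has a certificate for $(\rho,B_i,P_i)$ that is valid for $g$.
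\end{lemma}

\begin{proof}
We prove the statement for every $t$ and $x$, with the tasks $(t,x,B_\exists,P_\exists)$ and $(t,x^c,B_\forall,P_\forall)$. At $\hat b$, take $P_\exists=P\cap g_b(x)$.

Otherwise assume by symmetry that $t$ is $\forall$-good. Suppose that pieces $P_1,\ldots,P_{j-1}$ have been found. Let $B$ be their union with $B_\exists$, and let $P'=P\setminus B$. Apply induction to every child of $t$, with tuple $x\cdot B$ and partition $B,B_\forall,P'$. If some child gives $\exists$ a non-empty set, take this set as $P_j$ and continue. If no child does, put $P_\forall=P'$. Since $U\setminus B=B_\forall\cup P'$, the certificates that $\forall$ obtains at the children are those required at $t$.
\end{proof}

\begin{lemma}\label{lem:conflict}
Suppose that $(B\cup P)\cap(B'\cup P')=P\cap P'\ne\emptyset$. Then any $\exists$-certificate for $(\rho,B,P)$ and any $\forall$-certificate for $(\rho,B',P')$ contain conflicting claims.
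\end{lemma}

\begin{proof}
We descend in both certificates, maintaining the hypothesis. Suppose that the current vertex $t$ is $\forall$-good; the other case is symmetric. Let $P_j$ be the first piece chosen by $\exists$ that meets $P'$, and go to the child $s_j$ in both certificates. The two tuples receive the entries $B_j$ and $B'\cup P'$ at $t$, and these are disjoint. Moreover $(B_j\cup P_j)\cap(B'\cup P')=P_j\cap P'\ne\emptyset$. On reaching a terminal, take any $u\in P\cap P'$.
\end{proof}

\section{Large-step Solving with Few Attractors}

We now show that a number of queries almost linear in $L$ suffices. The algorithm tracks, for both players, the certificates that are still compatible with the answers. A certificate can involve very many leaves, so we count certificates with weights.

For a leaf $b$ and a player $i$, let $w_i(b)$ be the product of the ratios $L_s/L_t$ over all vertices $t$ on the branch to $b$ that are good for $i$, where $s$ is the child of $t$ towards $\hat b$. Every vertex is good for exactly one player, so the product over both players telescopes:
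\begin{equation}\label{eq:prod}
w_\exists(b)\,w_\forall(b)=1/L .
\end{equation}
In a certificate of player $i$ for $(\rho,B,P)$, each $u\in P$ is passed to all children at good vertices and to one child at bad vertices. Hence
\begin{equation}\label{eq:sum}
\sum_{\text{claims }(u,b,x)}w_i(b)=|P| .
\end{equation}

Suppose that some claims of player $i$ are marked as \emph{refuted}. We define the \emph{count} $N(\tau)$ of a task $\tau$ at $t$ recursively. At a terminal it is $0$ if one of the claims is refuted, and $1$ otherwise. At other vertices we put
\[
N(\tau)=\begin{cases}
\prod_s N(\tau_s)^{L_s/L_t}&\text{if $t$ is good for $i$},\\[2pt]
\sum_{\text{choices}}\ \prod_j N(\tau_j)&\text{if $t$ is bad for $i$},
\end{cases}
\]
where $\tau_s$ and $\tau_j$ are the subtasks. By induction, $N(\tau)\ge1$ if $\tau$ has a certificate without refuted claims, and $N(\tau)=0$ otherwise.

If $N(\tau)>0$, the \emph{random certificate} for $\tau$ is obtained top-down. At each task $\tau'$ at a bad vertex, it makes each choice with probability $\prod_jN(\tau'_j)/N(\tau')$.

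\begin{lemma}\label{lem:count}
Let $\tau=(\rho,B,P)$ be a task of player $i$, and let $a=|P|$.
\begin{enumerate}
\item We have $N(\tau)\le a!\,L^a(k+2)^{a-1}$.
\item Let $N(\tau)>0$. Fix a set of claims, all for the same pair $(u,b)$, and let $\delta$ be the probability that the random certificate contains one of them. Refuting these claims multiplies $N(\tau)$ by at most $(1-\delta)^{w_i(b)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $H$ bound the number of vertices on downward paths from $t$, with $H=0$ at terminals. We show that a task at $t$ whose last component has size $a$ has count at most $a!\,L_t^a(H+1)^{a-1}$. This is clear at terminals. At good vertices, a weighted geometric mean is at most the maximum. At bad vertices, we sum over the sequences of piece sizes and obtain
\[
\sum_{a_1+\dots+a_r=a}\frac{a!}{\prod_j a_j!}\prod_j\sum_s a_j!\,L_s^{a_j}H^{a_j-1}
\le a!\,L_t^a\sum_{r=1}^a\binom{a-1}{r-1}H^{a-r}
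=a!\,L_t^a(H+1)^{a-1}.
\]
At the root, $H=k+1$ suffices.

(2) Only tasks on the branch to $\hat b$ whose last component contains $u$ are affected, and counts that are $0$ remain $0$. For $t$ on this branch, let $\theta_t\le1$ be the part of the product $w_i(b)$ contributed by $t$ and the vertices below it. We show that an affected task $\tau'$ at $t$ with positive count has its count multiplied by at most $(1-\delta(\tau'))^{\theta_t}$. Here $\delta(\tau')$ is defined like $\delta$, for the random certificate of $\tau'$.

At the terminal, $\theta_t=1$ and $\delta(\tau')\in\{0,1\}$, so the statement holds. Otherwise let $s$ be the child of $t$ on the branch. If $t$ is good, exactly one subtask is affected. It has the same probability, and $\theta_t=\theta_sL_s/L_t$. If $t$ is bad, then $\theta_t=\theta_s$, and each choice $c$ has at most one affected subtask. Let $\delta_c$ be the probability conditioned on $c$. By induction and concavity, the factor is at most
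\[
\mathbb E_c\,(1-\delta_c)^{\theta_t}\le(1-\mathbb E_c\,\delta_c)^{\theta_t}=(1-\delta(\tau'))^{\theta_t}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For every non-trivial objective $\varphi$ and all $m\ge1$,
\[
Q(\varphi,m)\le 4Lm^2\ln\big(mL(k+2)\big).
\]
\end{theorem}

\begin{proof}
The algorithm works in stages. At the start of a stage it knows sets $B_\exists$ and $B_\forall$ that are won by the respective players; initially both are empty. Let $P$ be the set of remaining real nodes and $p=|P|$. The stage determines the winner of at least half of $P$.

A \emph{candidate} of player $i$ is a certificate for $(\rho,B_i,A)$ with $A\subseteq P$, where $|A|>p/2$ for $\exists$ and $|A|\ge p/2$ for $\forall$. By Lemma~\ref{lem:exist}, every monotone family has a valid candidate of some player. By Lemma~\ref{lem:conflict}, any two candidates of different players contain conflicting claims.

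Each step of the stage selects a triple $(u,b,q)$ and tests whether $u\in f_b(q)$. A negative answer refutes the $\exists$-claims $(u,b,x)$ with $x\le q$. A positive answer refutes the $\forall$-claims $(u,b,y)$ with $q\le y^c$.

Let $N_i$ be the sum of $N(\rho,B_i,A)$ over the admissible sets $A$. By Lemma~\ref{lem:count}(1),
\[
N_i\le\sum_{a=1}^p(pL)^a(k+2)^{a-1}\le\big(pL(k+2)\big)^p .
\]
The \emph{random candidate} picks $A$ with probability proportional to its count, and then picks the random certificate. Lemma~\ref{lem:count}(2) holds for $N_i$ and the random candidate as well, by one more application of concavity.

\emph{Selecting a query.}
Suppose that $N_\exists,N_\forall>0$. Let $g_b(q)$ be the set of $u\in P$ such that, with probability at least $w_\forall(b)/p$, the random $\exists$-candidate contains a claim $(u,b,x)$ with $x\le q$. The family $g$ is monotone.

No $\forall$-candidate is valid for $g$. Indeed, each of its claims $(u,b,y)$ would conflict with a claim of the random $\exists$-candidate with probability less than $w_\forall(b)/p$. By~\eqref{eq:sum}, the total probability of a conflict would be less than $1$.

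So some $\exists$-candidate is valid for $g$. It conflicts with every $\forall$-candidate. By~\eqref{eq:sum}, one of its claims $(u,b,q)$ conflicts with a claim of the random $\forall$-candidate with probability at least $w_\exists(b)/p$. We test this triple.

If the answer is negative, we use that $u\in g_b(q)$. By Lemma~\ref{lem:count}(2) and~\eqref{eq:prod}, the number $N_\exists$ is multiplied by at most
\[
\big(1-w_\forall(b)/p\big)^{w_\exists(b)}\le e^{-1/(pL)} .
\]
If the answer is positive, then $N_\forall$ is multiplied by at most $(1-w_\exists(b)/p)^{w_\forall(b)}\le e^{-1/(pL)}$. Positive counts are at least $1$. So one of $N_\exists,N_\forall$ is $0$ after at most $2Lp^2\ln(pL(k+2))+1$ queries.

\emph{Ending the stage.}
Suppose that $N_\forall=0$; the other case is dual. Let $g^-$ be the least monotone family that agrees with the positive answers. A $\forall$-claim is true for $g^-$ exactly if it is not refuted, so no $\forall$-candidate is valid for $g^-$. Hence some $\exists$-candidate is valid for $g^-$, and the algorithm can find it without further queries. It is valid for $f$ because $g^-\le f$. By Lemma~\ref{lem:sound}, its set $A$ can be added to $B_\exists$.

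The number $p$ at least halves in each stage. The total number of queries is therefore at most $\frac83Lm^2\ln(mL(k+2))+m$, which is within the stated bound.
\end{proof}

\section{A Lower Bound for Large-step Solving}

In this section we show that Theorem~\ref{thm:upper} is optimal up to logarithmic factors. We first explain how a game can behave differently at different leaves of $Z$.

\emph{Pointing to leaves.}
For a leaf $b$, let $F_b=\{D\subseteq C\mid\anc_b(D)\text{ is $\exists$-good}\}$. Each branch has vertices of both kinds, so $\emptyset\ne F_b\ne2^C$.

The sets $F_b$ are pairwise incomparable. To see this, let the branches to $b$ and $b'$ part at $t$ and continue with $s$ and $s'$. The labels $\ell(s)$ and $\ell(s')$ are incomparable, so
\[
\anc_b(\ell(s))=s,\quad\anc_{b'}(\ell(s))=t,\quad\anc_b(\ell(s'))=t,\quad\anc_{b'}(\ell(s'))=s'.
\]
Thus one of the two labels lies in $F_b\setminus F_{b'}$ and the other in $F_{b'}\setminus F_b$.

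The \emph{profile} of $u\in U$ in a query $\overline X$ is $\{D\mid u\in X_D\}$. We say that $u$ \emph{points to} $b$ if its profile is $F_b$.

\begin{lemma}\label{lem:realize}
For each $u\in U$ and each leaf $b$, let $\psi_{u,b}$ be a monotone condition on queries. There is a game with real nodes $U$ in which $u\in\DAttr(\overline X)$ if and only if
\begin{itemize}
\item the profile of $u$ strictly contains some $F_b$, or
\item $u$ points to a leaf $b$ and $\psi_{u,b}(\overline X)$ holds.
\end{itemize}
\end{lemma}

\begin{proof}
The stated condition is monotone in $\overline X$. It fails if all $X_D$ are empty and holds if all $X_D$ equal $U$. Let $\exists$ move from $u$ to any node $(u,\overline X)$ for which the condition holds. From there, $\forall$ moves to any node $(u,D,v)$ with $v\in X_D$. This node has color set $D$, and its only move leads to $v$. All other nodes are uncolored. By monotonicity, this game has the required DAG attractor.
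\end{proof}

In these games each real node has its own part of the DAG, so the DAG is positional in the sense of~\cite{H24}. Each round visits at most one colored node, so queries that distinguish the order of colors within a round would be no stronger. In particular, an attractor computation in the LAR product of~\cite{H24}, restricted to one record, amounts to one query.

Consider a claim $(u,b,x)$ in a certificate for a root task. We have $u\in x_t$ exactly if $t$ is good for the player making the claim. So $u$ points to $b$ in the query that decides the claim. An $\exists$-claim is therefore true if $\psi_{u,b}$ holds for that query, and a $\forall$-claim is true if $\psi_{u,b}$ fails.

We read $Z$ and its subtrees as read-once formulas, with conjunctions at $\exists$-good vertices and disjunctions at $\forall$-good vertices. Such formulas are \emph{evasive}: in whatever order the inputs are requested, an adversary can keep the value open until the last request. It gives the requested input the neutral value of its lowest ancestor that still has another open input below it. What remains is the formula spanned by the open inputs.

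\begin{lemma}\label{lem:one}
We have $Q(\varphi,1)=L$.
\end{lemma}

\begin{proof}
Let $U=\{o\}$. For each leaf $b$ there is exactly one query in which $o$ points to $b$. Let $\lambda_b\in\{0,1\}$ record whether $o$ is in its answer. A certificate for $(\rho,\emptyset,U)$ selects all children at the player's good vertices and one child at the others. By Lemma~\ref{lem:sound}, $\exists$ wins $o$ if and only if $Z$ evaluates to $1$ on $(\lambda_b)$. So $L$ queries suffice.

Conversely, apply Lemma~\ref{lem:realize} with arbitrary constants $\psi_{o,b}=\lambda_b$. Each query depends on at most one of these constants, and $Z$ is evasive.
\end{proof}

\emph{Bundles.}
For larger $m$, we select the parts of $Z$ in which secrets will be hidden.

\begin{definition}
A \emph{bundle system} is a non-empty set of pairwise incomparable $\exists$-good vertices, called \emph{heads}. Each head $h$ has a non-empty set $S_h$ of $\forall$-good leaves below it, such that the lowest common ancestor of any two distinct members of $S_h$ is $\exists$-good. The \emph{size} of the system is $\sum_h|S_h|$.
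\end{definition}

\begin{lemma}\label{lem:bundle}
One of $\varphi$ and $\neg\varphi$ has a bundle system of size at least $L/(2\log 2L)$. If all leaves have the same depth, one of them has a bundle system of size $L$.
\end{lemma}

\begin{proof}
After negating $\varphi$ if necessary, at least $L/2$ leaves are $\forall$-good. Their parents are $\exists$-good. If all leaves have the same depth, then all of them are $\forall$-good, and we take their parents as heads.

In general, call the edge from each inner vertex to one child $s$ with maximal $L_s$ \emph{heavy}. The heavy edges partition $Z$ into paths. The \emph{level} of such a path is the number of non-heavy edges above it, which is at most $\log L$. Vertices on different paths of the same level are incomparable.

Group the $\forall$-good leaves by the path that contains their parent. The lowest common ancestor of two leaves in a group is the higher of their parents. Take the highest parent in each group as its head, and keep the groups of the level with the most leaves.
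\end{proof}

\emph{The hard games.}
Fix a bundle system, and let $T$ be the union of the branches to its leaves. Below a head, every $\forall$-good inner vertex of $T$ has exactly one child in $T$.

Let $n\ge160$, $\kappa=\lceil2\log n\rceil$ and $J=\lfloor n/(4\kappa)\rfloor$. Then $J\ge1$ and $2^\kappa\ge2n\kappa$. The set $U$ consists of a node $o$ and of $n$ \emph{pairs} of further nodes, numbered $1,\ldots,n$. A subset of $U$ is \emph{complete} if it contains $o$ and meets every pair. A \emph{word} is a set that consists of one node from each of $\kappa$ consecutive pairs.

A \emph{secret} for a head $h$ is a possibly empty list $(b_1,R_1),(b_2,R_2),\ldots$ with $b_j\in S_h$. The sets $R_j$ are words that use disjoint intervals of pairs, except that the last one may be $\{o\}$. We put $\lambda_h=0$ if the list ends with $\{o\}$, and $\lambda_h=1$ otherwise. We write $R_{<j}=R_1\cup\dots\cup R_{j-1}$.

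Given a secret for each head, we apply Lemma~\ref{lem:realize} to the following conditions. For a leaf $b\notin T$, let $\psi_{u,b}$ be constantly true if the last vertex of $T$ on the branch to $b$ is $\exists$-good, and constantly false otherwise. For $b\in S_h$, put $X=X_\emptyset$ and $Y=X_{\ell(h)}$. Then $\psi_{u,b}$ holds if
\begin{itemize}
\item[(a)] $h$ has a parent $t$ and $o\in X_{\ell(t)}$,
\end{itemize}
or if all of the following hold:
\begin{itemize}
\item[(b)] $Y$ is complete;
\item[(c)] if $u$ lies in pair $p$, then $X$ meets all pairs $1,\ldots,p-1$;
\item[(d)] there is no $j$ with $b_j=b$, $u\in R_j$, $X\cap R_j=\emptyset$ and $Y\cap R_{<j}=\emptyset$.
\end{itemize}
These conditions are monotone. Informally, (d) removes the sets $R_j$ one after the other, and (c) forces a slow search for each of them. Condition (a) restores the removed nodes once $o$ has survived, so that the heads do not disturb each other.

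\begin{lemma}\label{lem:value}
Player $\exists$ wins $o$ if and only if the part of $T$ above the heads evaluates to $1$ on the inputs $\lambda_h$.
\end{lemma}

\begin{proof}
In both directions we construct a valid certificate and apply Lemma~\ref{lem:sound}. Unless stated otherwise, a choice consists of a single piece and a child in $T$. A subtask can then leave $T$ only at a vertex that is good for the certifying player, and all claims below it are true. So we can ignore such subtasks. In the query $(x_{\anc_b(D)})_D$ with $b\in S_h$, we have $X=x_b$, $Y=x_h$, and $X_{\ell(t)}=x_t$ for the parent $t$ of $h$.

\begin{itemize}
\item[$\Leftarrow$]
Let $\lambda_h=1$, let $K$ be the union of the words in the secret of $h$, and put $A=U\setminus K$. Then $A$ is complete. A task $(h,x,\emptyset,A)$ has a valid $\exists$-certificate: at each leaf of $S_h$, split $A$ into singletons, with $o$ first and the other nodes in the order of their pairs. Conditions (b) and (c) hold because $Y=A$ and $A$ meets every pair. Condition (d) holds because $A$ avoids $K$.

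If $h$ is the root, we are done. Otherwise start with the task $(\rho,\emptyset,U)$ and always choose children of value $1$. At a vertex $t$ where the chosen child is a head $h$, use the pieces $A$ and $K$, in this order and both with child $h$. (Omit $K$ if it is empty.) The first piece was just handled. For the second we have $o\in x_t$, so its claims are true by (a).

\item[$\Rightarrow$]
Suppose that the value is $0$. Player $\forall$ starts with $(\rho,\emptyset,U)$ and always chooses children of value $0$. This leads to tasks $(h,y,\emptyset,U)$ with $\lambda_h=0$. If $h$ has a parent $t$, then $y_t=U$, so (a) fails in all queries below $h$.

At $h$, use the pieces $R_1,R_2,\ldots,\{o\}$, followed by the set of remaining nodes. Send $R_j$ towards $b_j$, and the last piece towards any leaf of $S_h$. Each piece reaches exactly one leaf of $T$. The claims for $R_j$ are decided by a query with $Y=U\setminus R_{<j}$ and $X=Y\setminus R_j$, so (d) fails. For the last piece we have $o\notin Y$, so (b) fails. All claims of $\forall$ are therefore true.\qedhere
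\end{itemize}
\end{proof}

\begin{lemma}\label{lem:adv}
If $\varphi$ has a bundle system of size $L'$ and $n\ge160$, then $Q(\varphi,2n+1)\ge L'Jn/320$.
\end{lemma}

\begin{proof}
We describe an adversary that starts with empty secrets, extends them over time, and always answers according to the current secrets.

\emph{Charges.}
For a query, let $p^*$ be the first pair that $X=X_\emptyset$ does not meet, with $p^*=n+1$ if there is none. Give $o$ the cost $1$. Give a node in pair $p$ the cost $2^{1-(p^*-p)}+\kappa2^{-\kappa}$ if $p\le p^*$, and the cost $0$ otherwise. The costs sum to at most $1+8+2n\kappa2^{-\kappa}\le10$.

The \emph{charge} of the query to a head $h$ is the total cost of the nodes that point to leaves in $S_h$. The charges of one query to all heads thus sum to at most $10$.

Fix $h$ and put $d=|S_h|$. A past query is \emph{live} for $h$ if its set $Y=X_{\ell(h)}$ is complete and avoids all sets in the current secret of $h$. Let $c_h$ be the total charge to $h$ of the live queries. A query \emph{exposes} $(b,R)$ if $X\cap R=\emptyset$ and some $u\in R$ points to $b$ and satisfies (c). Appending $(b,R)$ to the secret of $h$ can change the answer to a past query only if that query is live and exposes $(b,R)$.

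\emph{Extending a secret.}
Suppose that the secret of $h$ consists of fewer than $J$ words and that $c_h\le dn/8$. We claim that an entry with a further word can be appended such that no past answer changes, and such that afterwards $c_h<d$.

At least $n-2\kappa J\ge n/2$ intervals of $\kappa$ pairs are disjoint from those already used. Choose one of them, a word $R$ on it, and a leaf $b\in S_h$, all uniformly at random.

Fix a query, and a node $u$ in a pair $p\le p^*$ that points to a leaf in $S_h$. If the interval starts at $a\le p$, then $X$ meets at least $\min(\kappa,p^*-a)$ of its pairs. So the probability that the query exposes $(b,R)$ by means of $u$ is at most
\[
\frac1d\cdot\frac2n\sum_{a=p-\kappa+1}^{p}\big(2^{-\kappa}+2^{-(p^*-a)}\big)\le\frac{2}{dn}\cdot\mathrm{cost}(u).
\]
Hence some live query exposes $(b,R)$ with probability at most $2c_h/(dn)\le1/4$.

A complete set avoids $R$ with probability at most $2^{-\kappa}$. By Markov's inequality, the new value of $c_h$ exceeds $2^{1-\kappa}c_h$ with probability at most $1/2$. Some choice avoids both events. Since $2^{1-\kappa}dn/8<d$, this proves the claim.

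Once $c_h<d$, there is a leaf $b\in S_h$ to which $o$ points in no live query, because each such query has charge at least $1$. At that moment the adversary can obtain either value of $\lambda_h$ without changing a past answer: it leaves the secret as it is, or it appends $(b,\{o\})$.

\emph{The strategy.}
After answering a query, the adversary inspects every head $h$ that has fewer than $J$ words. If $c_h\ge dn/16$, it appends a word as in the claim. This is possible because $c_h<dn/16+10\le dn/8$. When $h$ receives its $J$-th word, it is \emph{finished}. The adversary then fixes $\lambda_h$ at once, following the evasiveness strategy for the formula in Lemma~\ref{lem:value}, and never changes this secret again.

Suppose that the algorithm stops while some heads are unfinished. Each of them has $c_h<dn/16$, so it can receive one more word and then either value of $\lambda_h$. By evasiveness and Lemma~\ref{lem:value}, both winners of $o$ are consistent with all answers. So a correct algorithm finishes every head.

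Initially and after each extension we have $c_h<d\le dn/32$. Each of the $J$ extensions of $h$ therefore requires new charge at least $dn/32$. The total charge is at least $L'Jn/32$, and each query contributes at most $10$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\varepsilon>0$ such that, for every non-trivial objective $\varphi$ and all $m\ge1$,
\[
Q(\varphi,m)\ge\frac{\varepsilon\,Lm^2}{\log 2L\cdot\log 2m}.
\]
If all leaves of the Zielonka tree have the same depth, then $Q(\varphi,m)\ge\varepsilon Lm^2/\log 2m$.
\end{theorem}

\begin{proof}
For $m\le320$, use $Q(\varphi,m)\ge Q(\varphi,1)=L$. Otherwise put $n=\lfloor(m-1)/2\rfloor$, so that $Jn=\Omega(m^2/\log m)$. Now combine Lemmas~\ref{lem:bundle} and~\ref{lem:adv} with $Q(\neg\varphi,m)=Q(\varphi,m)$.
\end{proof}

For the objective ``an even number of colors occurs infinitely often'', each edge of $Z$ removes one color. There are $k!$ leaves, all of depth $k$. Since $L\le k!$ for all objectives, the two theorems give
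\[
\Omega\Big(\frac{k!\,m^2}{\log 2m}\Big)\;\le\;\max_{\varphi}Q(\varphi,m)\;\le\;\mathcal O\big(k!\,m^2(k\log 2k+\log m)\big),
\]
where $\varphi$ ranges over the non-trivial objectives with $k$ colors.

\section{Conclusion}

We have shown that deterministic large-step solving needs $Lm^2$ DAG attractor computations for every non-trivial Emerson-Lei objective, up to factors logarithmic in $mkL$. The quasipolynomial exponent in the method of~\cite{H24} can thus be removed. The number of leaves of the Zielonka tree and the square of the number of real nodes both remain, and they multiply. It is open whether the upper bound can be attained with little work between queries, and which of the logarithmic factors are necessary.

\end{document}
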